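# One Evolutionary Algorithm Approaches the Optimal Approximation Ratio on Every Tame and Closed Class of Subset Selection Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary algorithms (EAs) are meant for general use, but their approximation guarantees have been proved for one problem class at a time, and it is commonly expected that generality costs solution quality. We study this cost for maximizing a non-negative set function over the subsets of size at most $k$ of an $n$-element set. We consider any problem class that is *tame* (the influences of single elements are suitably bounded) and *closed* (under random refinement and small perturbations of marginal gains). Neither submodularity nor monotonicity is assumed. We prove that a single parameter-free estimation-of-distribution algorithm, the LEDA, comes within any $\epsilon>0$ of the best ratio that a class-specific algorithm can guarantee with $2^{o(n)}$ fitness evaluations. Its expected running time is $e^{O(\log^5(2n/k))}n^4\log n$, with constants depending on the class and $\epsilon$. This is polynomial without a constraint or when $k=\Omega(n)$, and quasi-polynomial for every $k$. The result covers, for example, the functions that are approximately monotone and have approximately diminishing returns, both with error $O(\mathrm{OPT}/k)$. A variant for exactly submodular classes gives polynomial time when $k=\Omega(n)$.

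## 1 Introduction

Evolutionary algorithms (EAs) search by sampling solutions and using their fitness to decide what to sample next. They need little beyond the ability to evaluate a solution, so one EA can be applied to many unrelated problems. A basic task for theory is to determine what this generality costs. The No Free Lunch theorems [25] say that no algorithm has an advantage on average over all functions. They leave open whether one algorithm can be the best on all of the structured classes that we care about.

Running time analysis has approached the question through increasingly large problem classes. Reichel and Skutella [21] treated linear functions under matroid constraints. Friedrich and Neumann [9] showed that the multi-objective algorithm GSEMO achieves the ratio $1-1/e$ for monotone submodular functions under a size constraint. Qian, Yu, Tang, Yao and Zhou [19], whose paper is our starting point, relaxed monotonicity and submodularity in turn. Their GSEMO-C matches the guarantees of the greedy algorithm for several kinds of approximately monotone or approximately submodular functions. For unconstrained submodular maximization they proved a ratio of nearly $1/3$, whereas a specialized algorithm achieves the optimal ratio $1/2$ [3, 6].

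These proofs show that an EA can imitate a known greedy or local search procedure. They give no information about a class for which no good procedure is known. Specialized algorithms are also designed class by class. Optimal ratios are known for monotone submodular functions [17], for bounded curvature [22], for weak submodularity [10], and for weak diminishing returns combined with curvature [18]. The answer changes again when the density $k/n$ is fixed [8]. For constrained non-monotone submodular maximization, recent algorithms [1] and hardness results [7] have been followed by a characterization of the optimal threshold in the continuous setting [26].

This paper shows that, under two structural assumptions, generality costs only an arbitrarily small loss in the ratio. We introduce a level-based estimation-of-distribution algorithm (LEDA), which receives only the ground set, the budget $k$ and access to the fitness function. Our results are as follows.

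- For each instance satisfying a regularity condition and each target value, either the LEDA nearly reaches the target, or there are closely related instances on which every algorithm needs exponentially many evaluations to exceed it (**Theorem 1**).
- On every tame and closed class, the LEDA achieves the optimal black-box ratio minus $\epsilon$ in expected time $e^{O(\log^5(2n/k))}n^4\log n$ (**Theorem 2**).
- These assumptions hold for many classes defined by inequalities on marginal gains (**Theorem 3**). They include approximate monotonicity and approximately diminishing returns imposed together, with errors $O(\mathrm{OPT}/k)$. The two relaxations were treated separately in [19].
- If exact submodularity is added to the definition of such a class, the same algorithm achieves the optimal ratio minus $\epsilon$ in expected time $e^{O((n/k)^{21})}n^4\log n$ (**Theorem 4**).

The proofs do not require knowing the optimal ratio. To our knowledge, no algorithm was previously known to be optimal simultaneously on such a range of classes of set functions. The constants in the running times are very large, so the results concern what a general-purpose algorithm can guarantee in principle.

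The closest result in spirit is Raghavendra's theorem [20] that one algorithm is optimal for every constraint satisfaction problem, assuming the Unique Games Conjecture. Our setting is black-box optimization, and no conjecture is needed. We borrow two ideas. The first is multicalibration [11] and the related regularity lemmas [4, 23], which make a hidden set look random within the level sets of a predictor. The second is the hiding and smoothing technique behind the symmetry gap [6, 24]. Our contribution is to connect them: a probability vector that is calibrated against fitness gradients either generates a good solution or describes a hard instance.

Section 2 defines the problem classes and Section 3 presents the algorithm. Section 4 analyzes general set functions. Section 5 applies the analysis to submodular and approximately submodular functions. Section 6 concludes.

## 2 Problem Classes

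An *instance* $(f,k)$ consists of a function $f:2^V\to\mathbb R_{\ge0}$ on $V=\{1,\dots,n\}$, $n\ge2$, and a budget $1\le k\le n$. A set $X$ is feasible if $|X|\le k$, so $k=n$ is the unconstrained case. We write $\kappa=k/n$ and $\mathrm{OPT}=\max_{|X|\le k}f(X)$, and assume $\mathrm{OPT}>0$. We do not require $f(\emptyset)=0$.

The marginal gain of $i\notin X$ is $\Delta_i(X)=f(X\cup\{i\})-f(X)$. To *sample from* $x\in[0,1]^n$ means to include each $i$ independently with probability $x_i$. The multilinear extension $F(x)$ is the expected value of $f$ on such a sample.

**Definition 1 (Optimal Ratio).** For a class $\mathcal C$ of instances, $\rho^*(\mathcal C)$ is the supremum of the numbers $\rho$ for which some randomized algorithm, using $2^{o(n)}$ evaluations, returns a feasible $X$ with $\mathbb Ef(X)\ge\rho\cdot\mathrm{OPT}$ on every instance in $\mathcal C$.

This algorithm may be tailored to $\mathcal C$, may evaluate infeasible sets, and may use unlimited computation.

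### 2.1 Closed Classes

Many structural properties of set functions survive fixing elements, merging elements and averaging functions. A refinement combines these operations while respecting the scale of the budget.

**Definition 2 (Refinement and Neighbor).** Let $U$ be a set of $N$ elements such that $K=\kappa N$ is an integer. A *refinement* of $(f,k)$ is a function on $2^U$ of the form
$$S\mapsto\mathbb E_\pi\, f\big(\pi^{-1}(S\cup\{\top\})\big),$$
where $\pi:V\to U\cup\{\top,\bot\}$ is a random map with $\mathbb E|\pi^{-1}(e)|\le n/N$ for every $e\in U$. An instance $(g,K)$ is an *$\epsilon$-neighbor* of $(f,k)$ if

1. $g$ is a refinement plus a function $P$, where $P(\emptyset)=0$ and all marginal gains of $P$ lie in $[0,\epsilon\,\mathrm{OPT}/K]$;
2. $\max_{|S|\le K}g(S)\ge(1-\epsilon)\mathrm{OPT}$.

Here and below, $\mathrm{OPT}$ refers to $(f,k)$.

**Definition 3 (Closed Class).** A class $\mathcal C$ is *closed* if for every $\epsilon>0$ there are $\epsilon'>0$ and $b_0,b_1\in[0,\epsilon]$ with the following property. Whenever $(g,K)$ is an $\epsilon'$-neighbor of $(f,k)\in\mathcal C$, the instance $(\tilde g,K)$ belongs to $\mathcal C$, where
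$$\tilde g(S)=g(S)+(b_0+b_1|S|/K)\,\mathrm{OPT}.$$

Some closure assumption is necessary for our purpose. A class with only one instance of each size has $\rho^*=1$, because a tailored algorithm can store the answers.

### 2.2 Tame Classes

Our second assumption bounds the influence of single elements. The bound only has to hold away from the boundary of the cube, after a few greedily chosen elements have been fixed. A limited total amount of additional influence is also allowed.

The *greedy prefixes* are $Z_0=\emptyset,Z_1,\dots,Z_k$, where $Z_{t+1}$ adds to $Z_t$ an element of largest marginal gain, with ties broken by index. Let $f_Z(X)=f(Z\cup X)$, and let $F_Z$ be its multilinear extension on $[0,1]^n$.

**Definition 4 (Regular Instance and Tame Class).** Let $\sigma\in[0,1/6]$, $L\ge1$ and $\epsilon\ge0$. An instance is *$(\sigma,L,\epsilon)$-regular* if there are a greedy prefix $Z$ with $|Z|\le\sigma k$, a feasible set $O$, and weights $w_i\ge0$ with $\sum_iw_i\le1$, such that

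- (R1) $f_Z(X)\le L\cdot\mathrm{OPT}\cdot(1+|X|/k)$ for all $X\subseteq V$;
- (R2) $|\partial_iF_Z(x)|\le L\cdot\mathrm{OPT}\cdot(1/k+w_i)$ for all $i$ and all $x\in[\sigma\kappa,1-\sigma]^n$;
- (R3) $F_Z(\sigma\kappa\mathbf 1+(1-3\sigma)\mathbf 1_O)\ge(1-\epsilon)\mathrm{OPT}$.

A class is *tame* if for every $\epsilon>0$ there are $\sigma$ and $L$ such that all its instances are $(\sigma,L,\epsilon)$-regular.

### 2.3 Classes Defined by Marginal Conditions

**Definition 5 (Marginal Condition).** For $\alpha,\beta\in\mathbb R$ and $\theta\ge0$, the condition $(\alpha,\beta,\theta)$ requires
$$\alpha\,\Delta_i(X)+\beta\,\Delta_i(Y)\le\theta\cdot\mathrm{OPT}/k$$
for all $X\subseteq Y$ and $i\notin Y$. We also allow the version that ranges over all pairs $X,Y$ not containing $i$. The condition is *strict* if $\theta>0$ or $\alpha+\beta<0$.

Examples of strict conditions are:

- monotonicity, $(-1,0,0)$;
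- approximate monotonicity [15], $(-1,0,\theta)$;
- approximately diminishing returns [14], $(-1,1,\theta)$ with $\theta>0$;
- weak diminishing returns, $(-1,\gamma,0)$ with $\gamma<1$;
- curvature at most $c$, $(1-c,-1,0)$ with $c>0$.

Submodularity is the condition $(-1,1,0)$, which is not strict.

## 3 A Level-based Estimation-of-Distribution Algorithm

Like other univariate estimation-of-distribution algorithms [2, 16], the LEDA evolves a vector $p$ with one frequency per element. It uses $p$ to group the elements into levels, and in each generation it samples every level at a random rate.

We first describe a version with accuracy parameters $\eta\in\{2^{-4},2^{-5},\dots\}$ and $\delta>0$. Put $\lambda=1-\eta$ and $\ell=\ln(1/(\eta\kappa))$. Let $m$ be the least integer with $\lambda^m<\eta\kappa$, so that $m\le\ell/\eta+1$. The *levels* of $p\in[\eta\kappa,1]^n$ are
$$C_j=\{i:\lambda^j<p_i\le\lambda^{j-1}\},\qquad j=1,\dots,m.$$
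For $a\in\mathbb R^m$, let $\iota_p(a)\in\mathbb R^n$ be the vector equal to $a_j$ on $C_j$. The sample size, step size and number of updates are
$$\mu=\left\lceil\frac{32n^2\ln(4n)}{(\delta\kappa)^2}\right\rceil,\qquad \tau=\frac\delta{52},\qquad T=\left\lfloor\frac{1040\,\ell}{\delta^2}\right\rfloor+1 .$$

**Algorithm 1: LEDA$(\eta,\delta)$.** Compute the greedy prefixes. Then repeat the following *epoch* indefinitely, keeping the best feasible solution evaluated so far.

1. Choose a greedy prefix $Z$ uniformly at random, and set $p\leftarrow\eta\kappa\mathbf 1$.
2. For each generation $t=0,1,\dots,T$:
   - (a) Choose $y\in[0,1]^m$ uniformly, and sample $X_1,\dots,X_\mu$ independently from $\iota_p(y)$.
   - (b) Evaluate $f_Z$ on each sample and on all its one-bit mutations. Set $z_i\leftarrow\frac1\mu\sum_{r=1}^\mu\big(f_Z(X_r\cup\{i\})-f_Z(X_r\setminus\{i\})\big)$ for every $i\in V$.
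   - (c) If $t=0$, choose an integer $s$ with $|s|\le\log_2(8/(\delta\kappa))$ uniformly. Set $M_0\leftarrow2^s\|z\|_1/k$ and $M_i\leftarrow M_0$ for all $i\in V$. If $M_0=0$, end the epoch.
   - (d) If $t\ge1$, replace $z$ by $M_0\mathbf 1$ with probability $1/2$. Choose $j\in\{1,\dots,m\}$ and $s\in\{-1,1\}$ uniformly. For each $i\in C_j$, set $M_i\leftarrow\max\{M_i,|z_i|\}$, multiply $p_i$ by $\exp(s\tau z_i/M_i)$, and clip it to $[\eta\kappa,1]$.

As in the bi-objective formulation of [19], the two signals are the fitness and the size of a solution. Step (d) is an exponentiated gradient update [13] along one of them. Its direction is random because the algorithm does not know whether large marginal gains indicate good elements in the class at hand.

The *LEDA* interleaves the copies LEDA$(\eta,\delta)$ for all $\eta\in\{2^{-4},2^{-5},\dots\}$ and both values
$$\delta_1=\eta^5/m,\qquad\delta_2=(\eta\kappa/m)^{10}.$$
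The $r$-th copy receives a $2^{-r}$ fraction of the evaluations. Thus the LEDA has no parameters, and each fixed copy is slowed by only a constant factor.

Running time is the number of evaluations until a feasible solution of the stated quality has been evaluated. The other work amounts to $O(n+m)$ elementary operations per evaluation.

## 4 Analysis on General Set Function Maximization

Nothing in this section uses submodularity or monotonicity.

### 4.1 A Single Instance

Theorem 1 shows that a failure of the LEDA on a regular instance implies hardness of its neighbors for all algorithms.

**Theorem 1.** *Let $(f,k)$ be $(\sigma,L,\epsilon)$-regular, let $0<\delta\le\eta^5/m$, and let $v\le\mathrm{OPT}$. At least one of the following holds.*

*(a) LEDA$(\eta,\delta)$ finds a feasible solution of value at least $v-20\eta L\cdot\mathrm{OPT}$ in expected time $e^{O(B)}n^4\log n$, where $B=m\ell\delta^{-2}\ln(1/(\delta\kappa))$ and the implied constant is absolute.*

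*(b) There is $c>0$ such that, for infinitely many $N$, there are a random $(\epsilon+20\eta L)$-neighbor $(g,K)$ on $N$ elements and a fixed function $\bar g$ with*
$$\max_{|S|\le K}\bar g(S)\le v\qquad\text{and}\qquad\Pr[g(S)\ne\bar g(S)]\le e^{-cN}\ \text{ for every set }S.$$

In case (b), an algorithm making $Q$ evaluations of $g$ returns a feasible set of value above $v$ with probability at most $(Q+1)e^{-cN}$. To see this, fix its random bits, run it on $\bar g$, and take a union bound over its queries and its output.

For the proof, fix $Z$, $O$ and $w$ from Definition 4. The algorithm is invariant under scaling $f$, so assume $L\cdot\mathrm{OPT}=1$. Define
$$G(x)=F_Z(\sigma\kappa\mathbf 1+(1-3\sigma)x),\qquad\|x\|_*=\|x\|_1/k+\|x\|_\infty .$$
By (R2), for all $x,x'\in[0,1]^n$ and $d\in\mathbb R^n$,
$$|\langle\nabla G(x),d\rangle|\le\|d\|_*,\qquad|G(x)-G(x')|\le\|x-x'\|_*. \tag{1}$$

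Let $o_i=1$ for $i\in O$ and $o_i=\eta\kappa$ otherwise, so $\|o\|_1\le(1+\eta)k$. For a given $p$, let $d_j$ equal $o-p$ on $C_j$ and zero elsewhere. Put
$$A_j(a)=\langle\nabla G(\iota_p(a)),d_j\rangle,\qquad\zeta=\delta(\eta\kappa/2)^m.$$
We call $p\in[\eta\kappa,1]^n$ *calibrated* if

- (C1) $|\langle\mathbf 1,d_j\rangle|\le\delta k$ for all $j$;
- (C2) the set $\{a\in[0,1]^m:\max_j|A_j(a)|>\delta\}$ has Lebesgue measure at most $\zeta$.

Informally, neither sizes nor fitness gradients distinguish $o$ from $p$ within a level. Finally, define
$$\mathrm{val}(p)=\max\{G(\iota_p(a)):a\in[0,1]^m,\ \|\iota_p(a)\|_1\le(1+2\eta)k\}.$$

The proof rests on two lemmas. Lemma 1 shows that the algorithm nearly achieves $\mathrm{val}(p)$ for some calibrated $p$. Lemma 2 turns any calibrated $p$ into neighbors on which it is hard to do noticeably better than $\mathrm{val}(p)$.

**Lemma 1.** *Suppose that $k\ge5\eta^{-4}$ and that $\mathrm{val}(p)\ge v'>12\eta$ for every calibrated $p$. An epoch that chooses the prefix $Z$ evaluates a feasible solution of value at least $v'-12\eta$ with probability $e^{-O(B)}$.*

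*Proof.* Write $y(a)=\sigma\kappa\mathbf 1+(1-3\sigma)a$ for $a\in[0,1]^m$. This map multiplies measure by at least $2^{-m}$.

*A generation that starts at a calibrated vector.* Let $a$ attain $\mathrm{val}(p)$. With probability at least $(\eta\kappa/2)^m$, the generation draws $y=y(a')$ with $a'\in(1-4\eta)a+[0,\eta\kappa]^m$. Then $\|\iota_p(a')\|_1\le(1-\eta)k$, and (1) gives $G(\iota_p(a'))\ge v'-10\eta$. The first sample $X$ satisfies
$$|Z|+\mathbb E|X|\le2\sigma k+(1-3\sigma)(1-\eta)k\le(1-\eta)k,\qquad\mathrm{Var}|X|\le k.$$
By Chebyshev's inequality, $Z\cup X$ is infeasible with probability at most $1/(\eta^2k)$. By (R1), $\mathbb Ef_Z(X)^2\le5$. The Cauchy–Schwarz inequality shows that infeasible outcomes contribute at most $\sqrt{5/(\eta^2k)}\le\eta$ to $\mathbb Ef_Z(X)$.

Feasible values are at most $\mathrm{OPT}\le1$. Hence, with probability at least $\eta$, the set $Z\cup X$ is feasible and has value at least $v'-12\eta$. The generation therefore succeeds with probability at least $\eta(\eta\kappa/2)^m$.

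*Gradient estimates.* Call the vector $z$ computed in step (b) *accurate* if $\|z-\nabla F_Z(\iota_p(y))\|_\infty\le\delta/(2n)$. By (R1), the marginal gains of $f_Z$ lie in $[-2/\kappa,2/\kappa]$. Hoeffding's inequality [12] and a union bound show that $z$ is accurate with probability at least $1/2$, for any $y$. If $y=y(a)$ and $z$ is accurate, then (R2) gives
$$|z_i|\le2/k+w_i\quad\text{for all }i. \tag{2}$$

*Generation 0.* The constant vector $\bar p=(\|o\|_1/n)\mathbf 1$ satisfies (C1). It has a single non-empty level, as does the initial vector, so the two have the same sampling behavior. If $\bar p$ is calibrated, generation 0 already succeeds with the probability found above.

Otherwise, $\bar p$ violates (C2). With probability at least $\zeta2^{-m}/2$, generation 0 then draws some $y=y(a)$ with $\|\nabla F_Z(\iota_p(y))\|_1>\delta$ and obtains an accurate $z$. In that event $\delta/2\le\|z\|_1\le3/\kappa$. One of the $O(\ln(1/(\delta\kappa)))$ choices in step (c) gives
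$$2/k\le M_0\le4/k.$$
We condition on this outcome.

*Later generations.* A generation that starts at an uncalibrated $p$ is *good* in the following cases.

- Condition (C1) fails. The generation replaces $z$ by $M_0\mathbf 1$, chooses a level $j$ violating (C1), and chooses $s$ as the sign of $\langle\mathbf 1,d_j\rangle$.
- Condition (C1) holds. The generation draws $y=y(a)$ and $j$ with $|A_j(a)|>\delta$, obtains an accurate $z$ and keeps it, and chooses $s$ as the sign of $A_j(a)$.

Given the past, such a generation is good with probability at least $\pi_0=\zeta2^{-m}/(8m)$.

Consider a sequence of good generations starting at $t=1$, and the potential
$$\Psi=\sum_{i\in V}M_iD(o_i,p_i),\qquad D(o_i,p_i)=o_i\ln(o_i/p_i)-o_i+p_i .$$
On $[\eta\kappa,1]^2$ we have $0\le D\le\ell$. Initially only the elements of $O$ contribute, so $\Psi\le4\ell$. By (2), $M_i\le M_0+w_i$ throughout. All increases of the $M_i$ together therefore add at most $\ell$ to $\Psi$.

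For $|u|\le1$, the inequality $e^u\le1+u+u^2$ gives
$$D(o_i,p_ie^u)-D(o_i,p_i)\le-(o_i-p_i)u+p_iu^2.$$
Clipping moves $p_i$ toward $o_i$ and cannot increase $D$. Thus the update of $p$ changes $\Psi$ by at most
$$-s\tau\langle z,d_j\rangle+\tau^2\Big(1+\frac4k\sum_{i\in C_j}p_i\Big). \tag{3}$$

In the first case, let $b=|\langle\mathbf 1,d_j\rangle|/k>\delta$. Then $\sum_{i\in C_j}p_i\le(2+b)k$, and (3) is at most $-2\tau b+\tau^2(9+4b)\le-\tau\delta/4$. In the second case, $\sum_{i\in C_j}p_i\le3k$ and $s\langle z,d_j\rangle\ge\delta/2$. Then (3) is at most $-\tau\delta/2+13\tau^2=-\tau\delta/4$.

Each good update of $p$ thus lowers $\Psi$ by at least $\delta^2/208$. Since $\Psi\ge0$, the sequence has at most $1040\ell/\delta^2<T$ generations. So good generations lead to a calibrated vector while a generation is still available, and that generation succeeds with probability at least $\eta(\eta\kappa/2)^m\ge\pi_0$. The conditional success probability is at least $\pi_0^T$. Together with generation 0, this gives $e^{-O(B)}$. $\square$

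**Lemma 2.** *If $p$ is calibrated, then statement (b) of Theorem 1 holds with $\mathrm{val}(p)+8\eta$ in place of $v$.*

*Proof.* Write $\iota=\iota_p$. We replace each level by many new elements, a hidden fraction of which play the role of $O$.

*Step 1: the new ground set.* Put
$$q_j=\lambda^j,\qquad n_j=|C_j|+\frac{\eta^2k}{mq_j},\qquad n'=\sum_jn_j .$$
Since $\eta\kappa/2\le q_j\le1-\eta$, we have $n\le n'\le(1+2\eta)n$. Partition $U$ into fixed blocks $U_j$ of size $Nn_j/n'$. In each block choose a uniformly random subset $H_j$ of size $q_j|U_j|$. All coefficients are rational, so infinitely many $N$ make these sizes, $K$, and the numbers $(1-2\eta)|H_j|$ integers.

For $S\subseteq U$, let $h_j$ and $h'_j$ be the fractions of $H_j$ and $U_j\setminus H_j$ that lie in $S$. Each of these groups has at least $\eta^3K/(2m)$ elements. Adding an element to $S$ therefore raises one coordinate of $(h,h')$ by at most
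$$s_N=\frac{2m}{\eta^3K}. \tag{4}$$
We also use the coordinates
$$a_j=q_jh_j+(1-q_j)h'_j=\frac{|S\cap U_j|}{|U_j|},\qquad u_j=h_j-h'_j .$$
The vector $a$ does not depend on the hidden sets. Let $\Omega$ be the compact convex set of pairs $(a,u)$ arising from $(h,h')\in[0,1]^{2m}$. It contains $(a,0)$ for every $a\in[0,1]^m$.

*Step 2: a refinement.* For $i\in C_j$, define $\omega_i=q_j+\lambda(o_i-p_i)$. The definition of the levels gives
$$0\le\omega_i-\lambda o_i\le\eta p_i, \tag{5}$$
so $\omega_i\in[0,1]$. By (C1) and $\delta\le\eta^3/m$,
$$\sum_{i\in C_j}\omega_i\le q_jn_j,\qquad\sum_{i\in C_j}(1-\omega_i)\le(1-q_j)n_j. \tag{6}$$
Let $x(a,u)=\iota(a)+\lambda\sum_ju_jd_j$. Its coordinate $i\in C_j$ equals $\omega_ih_j+(1-\omega_i)h'_j$, which lies in $[0,1]$.

Fix a smooth probability density $\psi\le2$ on $\mathbb R$ with support in $[0,1]$. Let $\xi_1,\dots,\xi_m$ be independent with density $\psi$, and define the polynomial
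$$\Phi(a,u)=\mathbb E_\xi\,G\big((1-2\eta)x(a,u)+\eta\kappa\,\iota(\xi)\big).$$
It does not depend on $N$.

As a function of $S$, it is a refinement of $f$. To construct the map $\pi$, send $Z$ to $\top$. Given $\xi$, send each $i\in C_j\setminus Z$ independently

- to $\top$ with probability $\sigma\kappa+(1-3\sigma)\eta\kappa\xi_j$;
- to a uniform element of $H_j$ with probability $(1-3\sigma)(1-2\eta)\omega_i$;
- to a uniform element of $U_j\setminus H_j$ with probability $(1-3\sigma)(1-2\eta)(1-\omega_i)$;
- to $\bot$ otherwise.

By (6), $\mathbb E|\pi^{-1}(e)|\le(1-2\eta)n'/N\le n/N$ for each $e\in U$.

*Step 3: the hidden directions are almost flat at $u=0$.* Let $r_j(a)=\partial_{u_j}\Phi(a,0)$. Then
$$r_j(a)=(1-2\eta)\lambda\int A_j(a')\varphi_a(a')\,da',\qquad\varphi_a(a')=\prod_{l=1}^m\frac1{\eta\kappa}\,\psi\Big(\frac{a'_l-(1-2\eta)a_l}{\eta\kappa}\Big). \tag{7}$$
The density $\varphi_a$ is supported in $[0,1]^m$ and bounded by $(2/(\eta\kappa))^m=\delta/\zeta$. By (1) and (C1), $|A_j|\le6$ everywhere. Splitting the integral according to (C2) yields
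$$|r_j(a)|\le7\delta\quad\text{for all }a\in[0,1]^m. \tag{8}$$

*Step 4: making them exactly flat.* We use a logarithmically slow cutoff, following [24]. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $\nu>0$, put
$$\chi(u)=\chi_0\big(\nu\ln(\nu/\|u\|_2)\big),\qquad\chi(0)=1.$$
Then $\chi=1$ when $\|u\|_2\le\nu e^{-1/\nu}$, and $\chi=0$ when $\|u\|_2\ge\nu$. Moreover,
$$\|u\|_2\|\nabla\chi(u)\|+\|u\|_2^2\|\nabla^2\chi(u)\|=O(\nu). \tag{9}$$

Let $\Phi_0(a,u)=\Phi(a,0)$ and $\hat\Phi=(1-\chi)\Phi+\chi\Phi_0$. On $\Omega$, with constants depending on $\Phi$, we have $\Phi-\Phi_0=O(\|u\|_2)$ and $\nabla(\Phi-\Phi_0)=(0,r(a))+O(\|u\|_2)$. Hence, uniformly on $\Omega$ as $\nu\to0$,
$$\nabla(\hat\Phi-\Phi)=-\chi(u)\,(0,r(a))+o(1).$$
By (8), we can fix $\nu$, independently of $N$, so that every partial derivative of $\hat\Phi-\Phi$ with respect to $(h,h')$ is at most $8\delta$ in absolute value. By (4), the marginal gains of this difference are at most $8\delta s_N\le\eta/K$ in absolute value.

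Now define
$$R(S)=\frac\eta K\Big(2|S|-\frac{|S|^2}{2N}\Big),\qquad g(S)=\hat\Phi(a,u)+R(S),\qquad\bar g(S)=\Phi(a,0)+R(S).$$
The marginal gains of $R$ lie in $[\eta/K,2\eta/K]$. Thus $P=g-\Phi$ vanishes at $\emptyset$ and has marginal gains in $[0,3\eta/K]$. As $3\eta=3\eta L\cdot\mathrm{OPT}$, the first requirement of Definition 2 holds.

*Step 5: the optimum is preserved.* By (C1), $\|p\|_1\le(1+\eta+m\delta)k$. Therefore
$$\sum_jq_jn_j\le\|p\|_1+\eta^2k\le(1+2\eta)k,$$
and $\sum_j|H_j|\le(1+2\eta)K$. A set $S^*$ consisting of a $(1-2\eta)$ fraction of each $H_j$ is thus feasible. By (5),
$$\|\omega-\mathbf 1_O\|_*\le\|\omega-\lambda o\|_*+\eta\|o\|_*+\|o-\mathbf 1_O\|_*\le8\eta .$$
At $S^*$, the argument of $G$ in $\Phi$ is $(1-2\eta)^2\omega+\eta\kappa\iota(\xi)$, which is within $18\eta$ of $\mathbf 1_O$ in $\|\cdot\|_*$. Using (1), (R3) and $P\ge0$, we obtain $g(S^*)\ge(1-\epsilon)\mathrm{OPT}-18\eta$. So $(g,K)$ is an $(\epsilon+20\eta L)$-neighbor for every choice of the hidden sets.

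*Step 6: the optimum is hidden.* If $|S|\le K$, then
$$\|\iota(a)\|_1\le\sum_jn_ja_j=|S|n'/N\le(1+2\eta)k.$$
By (1), $\Phi(a,0)\le G(\iota(a))+6\eta$. Since $R(S)\le2\eta$, we get $\bar g(S)\le\mathrm{val}(p)+8\eta$.

Finally, fix any $S\subseteq U$. We have $u_j=(h_j-a_j)/(1-q_j)$. Here $h_j$ is the mean of a sample of size linear in $N$, drawn without replacement from a 0–1 population with mean $a_j$. By Hoeffding's inequality [12], there is $c>0$, independent of $S$, such that $\|u\|_2\le\nu e^{-1/\nu}$ with probability at least $1-e^{-cN}$ for all large $N$. In that event $g(S)=\bar g(S)$. $\square$

**Proof of Theorem 1.** An epoch uses at most $(T+1)\mu(n+1)=e^{O(B)}n^3\log n$ evaluations, and chooses any given prefix with probability $1/(k+1)$. If $v\le20\eta$, statement (a) is trivial, so assume $v>20\eta$.

Suppose first that $k<5\eta^{-4}$. In an epoch with the empty prefix, generation 0 samples at a rate in $[\kappa/4,\kappa/2]$ with probability $\kappa/4$. Its first sample is then a given optimal solution with probability at least $(\kappa/4)^ke^{-k}$. The product of these probabilities is $e^{-O(B)}$, so (a) holds.

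Now let $k\ge5\eta^{-4}$. If some calibrated $p$ has $\mathrm{val}(p)\le v-8\eta$, Lemma 2 gives (b). Otherwise Lemma 1 applies with $v'=v-8\eta$. The expected number of epochs is then at most $(k+1)e^{O(B)}$, which gives (a). $\square$

### 4.2 A Problem Class

In a closed class, case (b) is impossible for targets sufficiently below the optimal ratio. This gives our main result.

**Theorem 2.** *Let $\mathcal C$ be a tame and closed class, and let $\epsilon>0$. On every instance in $\mathcal C$, the LEDA finds a feasible solution $X$ with*
$$f(X)\ge(\rho^*(\mathcal C)-\epsilon)\cdot\mathrm{OPT}$$
*in expected time $e^{O(\log^5(2n/k))}n^4\log n$. The implied constant depends only on $\mathcal C$ and $\epsilon$.*

**Proof of Theorem 2.** Write $\rho=\rho^*(\mathcal C)$. It suffices to prove the ratio $\rho-6\epsilon$, and we may assume that it is positive.

Take $\epsilon'\le\epsilon$, $b_0$ and $b_1$ from Definition 3. By tameness, choose $\sigma$ and $L$ so that every instance in $\mathcal C$ is $(\sigma,L,\epsilon'/2)$-regular. Choose $\eta$ with $20\eta L\le\epsilon'/2$. Apply Theorem 1 to an instance in $\mathcal C$, with $\delta=\delta_1$ and $v=(\rho-5\epsilon)\mathrm{OPT}$.

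Suppose that (b) holds. Every outcome $(g,K)$ is an $\epsilon'$-neighbor, so $(\tilde g,K)\in\mathcal C$, and its optimum is at least $(1-\epsilon)\mathrm{OPT}$. The difference $\tilde g-g$ is a fixed function that is at most $2\epsilon\,\mathrm{OPT}$ on feasible sets. By the union bound stated after Theorem 1, every algorithm with $2^{o(N)}$ evaluations has expected ratio at most
$$\frac{\rho-3\epsilon}{1-\epsilon}+o(1)\le\rho-2\epsilon+o(1)$$
on this random member of $\mathcal C$, as $N\to\infty$. This contradicts the definition of $\rho$.

Hence (a) holds and gives the ratio $\rho-6\epsilon$. For fixed $\eta$, each of $m$, $\ell$, $1/\delta_1$ and $\ln(1/(\delta_1\kappa))$ is $O(\log(2/\kappa))$. Thus $B=O(\log^5(2n/k))$. Interleaving costs a constant factor. $\square$

Note that Theorem 2 also says something about the problems themselves. On a tame and closed class, any constant ratio achievable with subexponentially many evaluations and unlimited computation is achievable, up to $\epsilon$, in quasi-polynomial time. When $k=\Omega(n)$, polynomial time suffices, with an exponent independent of the class and of $\epsilon$.

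## 5 Analysis on Submodular and Approximately Submodular Function Maximization

We now verify the assumptions for concrete classes. Call $\mathcal C$ a *marginal class* if it consists of all instances that satisfy a given finite list of strict marginal conditions and whose density $k/n$ lies in a given subset of $(0,1]$.

### 5.1 Strict Marginal Conditions

**Theorem 3.** *Let $\mathcal C$ be a marginal class. Suppose that, for some constants $\theta\ge0$ and $\gamma,\kappa_0\in(0,1]$, one of the following holds throughout $\mathcal C$, for all $X\subseteq Y$ and $i\notin Y$:*

1. *$|\Delta_i(X)|\le\theta\,\mathrm{OPT}/k$;*
2. *$\Delta_i(X)\ge-\theta\,\mathrm{OPT}/k$ and $\gamma\Delta_i(Y)\le\Delta_i(X)+\theta\,\mathrm{OPT}/k$;*
3. *$k\ge\kappa_0n$ and $\Delta_i(Y)\le\Delta_i(X)+\theta\,\mathrm{OPT}/k$.*

*Then, for every $\epsilon>0$, the LEDA achieves the ratio $\rho^*(\mathcal C)-\epsilon$ on $\mathcal C$ in expected time $e^{O(\log^5(2n/k))}n^4\log n$.*

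The next two lemmas establish closedness and tameness.

**Lemma 3.** *Every marginal class is closed.*

*Proof.* Neighbors have the same density as the original instance and are non-negative. Consider one condition $(\alpha,\beta,\theta)$.

For a fixed map $\pi$, adding $e\in U$ adds the elements of $\pi^{-1}(e)$. Add them one at a time, in the same order, to each of the two sets being compared. Summing the condition and averaging over $\pi$ shows that a refinement satisfies the inequality with right-hand side
$$\frac nN\cdot\frac{\theta\,\mathrm{OPT}}k=\frac{\theta\,\mathrm{OPT}}K.$$
For $\tilde g$, the left-hand side is therefore at most
$$\big(\theta+(|\alpha|+|\beta|)\epsilon'+(\alpha+\beta)b_1\big)\mathrm{OPT}/K.$$
The optimum of $\tilde g$ is at least $(1-\epsilon'+b_0)\mathrm{OPT}$. So it suffices that
$$(|\alpha|+|\beta|+\theta)\epsilon'\le\theta b_0-(\alpha+\beta)b_1.$$
Take $b_0=\epsilon$. By strictness, a sufficiently small $b_1>0$ makes the right-hand side positive for every condition in the list. A sufficiently small $\epsilon'>0$ then satisfies all these inequalities. $\square$

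**Lemma 4.** *Any class satisfying one of the three assumptions of Theorem 3 is tame.*

*Proof.* Scale $f$ so that $\mathrm{OPT}=1$, and let $O$ be optimal. By coupling samples, an inequality between $\Delta_i(X)$ and $\Delta_i(Y)$ for $X\subseteq Y$ passes to $\partial_iF(x)$ and $\partial_iF(y)$ for $x\le y$.

*Assumption 1.* Take $\sigma=0$, $Z=\emptyset$, $w=0$ and $L=\max\{1,\theta\}$.

*Assumption 2.* Let $\sigma\in(0,1/6]$. The first $\lfloor\sigma k\rfloor+1$ greedy gains sum to at most $1$. Hence, at some prefix $Z$ with $|Z|\le\sigma k$, every marginal gain is at most $1/(\sigma k)$. All marginal gains of $f_Z$ then lie in $[-\theta/k,L/k]$, where $L=(1/\sigma+\theta)/\gamma$. This gives (R1) and (R2) with $w=0$.

For (R3), let $\phi(t)=F(t\mathbf 1_O)$, which takes values in $[0,1]$. For $t'\le t$ we have $\gamma\phi'(t)\le\phi'(t')+\theta$. Averaging over $t'\in[0,1/2]$ gives $\phi'(t)\le(2+\theta)/\gamma$ for $t\ge1/2$. Thus
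$$\phi(1-3\sigma)\ge1-3\sigma(2+\theta)/\gamma.$$
Adding $\sigma\kappa\mathbf 1$ and fixing $Z$ raise the coordinates by at most $2\sigma k$ in total, which loses at most $2\sigma\theta$. So (R3) holds for small $\sigma$.

*Assumption 3.* Take $Z=\emptyset$ and $\sigma\in(0,1/6]$. Adding at most $k$ elements to any set gains at most $1+\theta$. Hence $f$ is bounded by $f_{\max}=1+\lceil1/\kappa_0\rceil(1+\theta)$. On $[\sigma\kappa,1-\sigma]^n$,
$$|\partial_iF(x)|\le\max\{0,\partial_iF(\sigma\kappa\mathbf 1)\}+\max\{0,-\partial_iF((1-\sigma)\mathbf 1)\}+\theta/k .$$
Let $I$ be the set of indices for which the first term is positive. Then
$$f_{\max}\ge F(\sigma\kappa\mathbf 1_I)-F(0)\ge\sigma\kappa\sum_{i\in I}\big(\partial_iF(\sigma\kappa\mathbf 1)-\theta/k\big).$$
So the first terms sum to at most $f_{\max}/(\sigma\kappa_0)+\theta/\kappa_0$. Similarly, start at $(1-\sigma)\mathbf 1$ and raise to $1$ the coordinates for which the second term is positive. This shows that the second terms sum to at most $f_{\max}/\sigma+\theta/\kappa_0$. Therefore (R1) and (R2) hold with $L=2f_{\max}/(\sigma\kappa_0)+3\theta/\kappa_0$.

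For (R3), suppose that $x$ and $x+d$ lie in the cube, with $d\ge0$ or $d\le0$. The derivative of $t\mapsto F(x+td)$ at an earlier time is at least its derivative at a later time minus $\theta/\kappa_0$. Comparing its averages on $[0,t]$ and $[t,1]$, and using $F\ge0$, gives
$$F(x+td)\ge(1-t)F(x)-t\theta/\kappa_0 .$$
Starting from $\mathbf 1_O$, apply this with $d=-\mathbf 1_O$ and $t=3\sigma-\sigma\kappa$, and then with $d=\mathbf 1_{V\setminus O}$ and $t=\sigma\kappa$. The total loss is at most $3\sigma(1+\theta/\kappa_0)$, so (R3) holds for small $\sigma$. $\square$

**Proof of Theorem 3.** Combine Theorem 2 with Lemmas 3 and 4. $\square$

For the two additive relaxations studied in [19], assumptions 2 and 3 give the following.

**Corollary 1.** *Fix $\theta_1\ge0$, $\theta_2>0$ and $\epsilon>0$. Consider the instances that are approximately monotone with error $\theta_1\mathrm{OPT}/k$ and have approximately diminishing returns with error $\theta_2\mathrm{OPT}/k$. The LEDA achieves the optimal ratio of this class minus $\epsilon$ in quasi-polynomial expected time. At any fixed density $k/n$, it achieves the optimal ratio for that density minus $\epsilon$ in expected time $O(n^4\log n)$. The latter statement also holds for the class defined without approximate monotonicity.*

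Note that assumption 2 also covers monotone functions with weak diminishing returns parameter $\gamma\in(0,1)$ and curvature at most $c\in(0,1]$. Under a size constraint, the LEDA therefore comes within $\epsilon$ of the ratio of the specialized algorithm in [18], in quasi-polynomial time and without being given $\gamma$ or $c$.

### 5.2 Exact Submodularity

A small perturbation can destroy submodularity, so Theorem 2 does not directly cover exactly submodular classes. The copies of the LEDA with the finer accuracy $\delta_2$ handle them.

**Theorem 4.** *Let $\mathcal C$ consist of all submodular instances of a marginal class, and suppose that $\mathcal C$ satisfies one of the three assumptions of Theorem 3. For every $\epsilon>0$, the LEDA achieves the ratio $\rho^*(\mathcal C)-\epsilon$ on $\mathcal C$ in expected time $e^{O((n/k)^{21})}n^4\log n$.*

The proof needs the hard instances to remain submodular.

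**Lemma 5.** *Suppose that $f$ is submodular, $\delta=\delta_2$, and $\eta$ is below an absolute constant. Then the functions $g$ in Lemma 2 can be chosen submodular.*

*Proof.* We change only Step 4. Every partial derivative of $\varphi_a$ with respect to $a$, of order at most two, has $L^1$ norm $O((\eta\kappa)^{-2})$ and supremum norm $O((\eta\kappa)^{-2}\delta/\zeta)$. The constants depend only on the fixed density $\psi$. Differentiating (7) and splitting the integral as before bounds the corresponding derivatives of $r_j$ by $O(\delta/(\eta\kappa)^2)$.

Since $|u_j|\le1$, all first and second partial derivatives of $\langle r(a),u\rangle$ with respect to $(h,h')$ are bounded in absolute value by a number
$$E=O\big(m\delta/(\eta\kappa)^2\big),$$
where the constant is absolute. Define
$$\Phi_1=\Phi-\langle r(a),u\rangle,\qquad\hat\Phi=(1-\chi)\Phi_1+\chi\Phi_0.$$
With constants depending on $\Phi$, we now have $\Phi_1-\Phi_0=O(\|u\|_2^2)$ and $\nabla(\Phi_1-\Phi_0)=O(\|u\|_2)$. By (9), uniformly on $\Omega$ as $\nu\to0$,
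$$\nabla\hat\Phi=\nabla\Phi_1+o(1),\qquad\nabla^2\hat\Phi=(1-\chi)\nabla^2\Phi_1+\chi\nabla^2\Phi_0+o(1).$$

All second partial derivatives of $G$ are non-positive, because $f$ is submodular. Both $x(a,u)$ and $\iota(a)$ are linear in $(h,h')$ with non-negative coefficients. Hence all second partial derivatives of $\Phi$ and $\Phi_0$ with respect to $(h,h')$ are non-positive. In these coordinates, for small $\nu$, the second partial derivatives of $\hat\Phi$ are therefore at most $2E$. The first partial derivatives of $\hat\Phi-\Phi$ are at most $2E$ in absolute value.

By (4) and $\delta=(\eta\kappa/m)^{10}$, a sufficiently small $\eta$ ensures
$$2Es_N\le\frac\eta K,\qquad2Es_N^2\le\frac{\eta\kappa}{K^2}=\frac\eta{KN}.$$
The first inequality is the bound on marginal gains needed in Step 4. A second difference of $\hat\Phi$, viewed as a set function, is the integral of a second partial derivative over a rectangle with sides at most $s_N$. It is thus at most $\eta/(KN)$. Every second difference of $R$ equals $-\eta/(KN)$, so $g=\hat\Phi+R$ is submodular. We still have $\hat\Phi=\Phi_0$ wherever $\chi=1$, so the rest of the proof of Lemma 2 is unchanged. $\square$

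**Proof of Theorem 4.** The class is tame by Lemma 4. Repeat the proof of Theorem 2 with $\delta=\delta_2$ and with $\eta$ small enough for Lemma 5, taking $\epsilon'$, $b_0$ and $b_1$ from Lemma 3 for the underlying marginal class. In case (b), $(\tilde g,K)$ lies in that marginal class, and $\tilde g$ is submodular by Lemma 5. So it lies in $\mathcal C$, and the same contradiction follows. For fixed $\eta$,
$$B=O\big(\kappa^{-20}\log^{23}(2/\kappa)\big)=O(\kappa^{-21}).\qquad\square$$

Note that assumption 3 holds for all submodular instances with $k\ge\kappa_0n$. For $k=n$, the optimal ratio is $1/2$ [3, 6]. So, for fixed $\epsilon$, the LEDA reaches $1/2-\epsilon$ on unconstrained submodular maximization in expected time $O(n^4\log n)$. This is the same order in $n$ as the bound with which [19] obtained nearly $1/3$.

## 6 Conclusion

We have shown that one general-purpose algorithm approaches the optimal black-box approximation ratio on every tame and closed class of size-constrained set function maximization problems. Its expected running time is polynomial when $k=\Omega(n)$ and quasi-polynomial in general. On such classes, knowing the class can save time, but it cannot improve the ratio by any fixed amount within subexponentially many evaluations.

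Several questions remain. We do not know whether polynomial time is possible for all $k$, and our bound for exactly submodular classes is exponential in a power of $n/k$. We make no claim for the classes defined by the submodularity ratio of [5] or by the multiplicative approximate submodularity of [27]. The LEDA guesses its update directions, which causes very large constants, and it would be valuable to know when selection can replace these guesses. Extending the result to matroid constraints is another natural direction.
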